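# UNIMODALITY OF THE MEAN IMPROVEMENT IN SINGLE-STEP BAYESIAN SEARCH: THE WIENER PROCESS AND ITS INTEGRAL

Claude

*Autonomous unpublished manuscript*

The single-step Bayesian method (SSBM) places each new test at the point of greatest mean improvement, now usually called expected improvement. Every step therefore contains an auxiliary problem of global optimization. For the Wiener model, which goes back to Kushner [1], Zhilinskas showed that this problem is simple: the mean improvement is unimodal between any two neighboring test points [2]. That method was studied further in [3]. For other Gaussian models the auxiliary problem is treated as multiextremal. It is solved by branch and bound [4, 5], approximated by repeated local searches, or replaced by a choice from a short list of candidates, as is done for the integrated Wiener process in [6]. The question of which models share the property found in [2] does not seem to have been raised.

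This question is answered below for exact observations and for all translation-invariant Gaussian models on the line that have a spectral density and whose trend is zero, an unknown constant, or an unknown linear function. In this class the mean improvement is unimodal between neighboring test points, for all test points and all observed values, for exactly two processes up to scale: the Wiener process and its integral. Thus the SSBM can be implemented by interval-halving with a differentiable model, whose conditional mean is a cubic spline. The property fails for every stationary model with a spectral density, even a Markovian one, and for the sum of the two exceptional processes.

## DESCRIPTION OF THE MODELS

The usual language of intrinsic random functions is used [7, 8]. A *model* is a pair $(\rho,r)$, where $r\in\{0,1,2\}$ and $\rho\geqslant0$ is an even function with

$$0<\int \min(1,|\xi|^{2r})\,\rho(\xi)\,d\xi<\infty .$$

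The function $f$ has spectral density $\rho$ and an unknown polynomial trend of degree less than $r$, with a flat prior. For $r=0$ the trend is zero.

Let $\delta_x$ denote evaluation at $x$. A finite real combination $T=\sum c_i\delta_{x_i}$ is *admissible* if it annihilates the polynomials of degree less than $r$. For admissible combinations the variables $Tf$ are centered and jointly Gaussian, with covariance

$$\langle T,S\rangle=\int \hat T(\xi)\overline{\hat S(\xi)}\,\rho(\xi)\,d\xi,\qquad \hat T(\xi)=\sum c_ie^{i\xi x_i}.$$

We identify $T$ with $\hat T\in L^2(\rho)$. Since $\hat T$ is entire, $\|T\|>0$ for $T\ne0$.

Stationary processes correspond to integrable $\rho$. The Wiener process has $\rho=c\xi^{-2}$ and $r=1$ or $2$. The integrated Wiener process has $\rho=c\xi^{-4}$ and $r=2$.

Let the values $y_d$ be observed on a finite set $D$ with $|D|\geqslant\max(r,1)$. The *residual* $E_x=E_x^D$ is the admissible combination $\delta_x-\sum_{d\in D}w_d(x)\delta_d$ of least norm. It is orthogonal to all admissible combinations supported on $D$. The conditional mean, standard deviation and covariance are

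$$m(x)=\sum w_d(x)y_d,\qquad s(x)=\|E_x\|,\qquad C_D(x,c)=\langle E_x,E_c\rangle .$$

When a point $c\notin D$ is added,

$$E_x^{D\cup\{c\}}=E_x^D-\frac{C_D(x,c)}{C_D(c,c)}E_c^D. \tag{1}$$

Put $y_*=\min y_d$, $g=m-y_*$ and $z=g/s$. Let $Z$ be a standard normal variable with density $\nu$ and tail $Q(z)=P\{Z>z\}$. With $M$ denoting expectation, the mean improvement is

$$\varphi=\Psi(g,s),\qquad \Psi(g,s)=M\{(sZ-g)^+\}=s\,\nu(z)-g\,Q(z). \tag{2}$$

A *gap* is an open interval between two neighboring points of $D$. A model is called *unimodal* if

$$\varphi(x_2)\geqslant\min\{\varphi(x_1),\varphi(x_3)\} \tag{3}$$

for every finite $D\subset\mathbb R$, all values $y_d$, and all $x_1<x_2<x_3$ lying in one gap. This property is unaffected by a change of scale on either axis.

## THE INTEGRATED WIENER PROCESS

In this section $f$ is the integrated Wiener process and $|D|\geqslant 2$. The slope $f'$ may also be observed at some of the points of $D$. After a shift and a change of scales, the gap is $(0,1)$ and $df'=dW$, where $W$ is a standard Wiener process. We write

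$$p=x,\qquad q=1-x,\qquad w=pq.$$

That $m$ is a cubic spline is classical [9]. The following lemma gives the two properties that are needed.

**LEMMA 1.** *The function $g/w$ is convex on $(0,1)$. Moreover, $s=wR$, where $R^2$ is a concave polynomial of degree at most two, positive on $(0,1)$.*

**Proof.** Write $f=H+B$ on $[0,1]$, where $H$ is the cubic with the same values and slopes as $f$ at $0$ and $1$. Then $B(x)=\int_0^1k_x(t)\,dW(t)$, where $k_x(t)$ is $(x-t)^+$ minus its orthogonal projection in $L^2[0,1]$ onto the linear functions. Hence

$$M\{B(x)^2\}=\frac{x^3}{3}-\frac{x^4}{4}-3\Big(\frac{x^3}{3}-\frac{x^2}{2}\Big)^2=\frac{w^3}{3}.$$

The cubic $H$ and the observations depend on the increments of $W$ in $[0,1]$ only through $\int_0^1dW$ and $\int_0^1t\,dW$. They are therefore independent of $B$.

It follows that $g$ is a cubic polynomial, so that

$$\frac gw=\frac{g(0)}{p}+\frac{g(1)}{q}+\text{a linear function}.$$

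This is convex because $g(0),g(1)\geqslant0$.

The part of $H$ that contains the slopes is $w\,(qf'(0)-pf'(1))$. Consequently $s=wR$ with

$$R^2=\frac{x(1-x)}3+\operatorname{Var}\{f'(0)-x(f'(0)+f'(1))\mid\text{observations}\}.$$

The coefficient of $x^2$ equals the conditional variance of $f'(0)+f'(1)$ minus $1/3$. But $f(0)$ and $f(1)$ are known, and

$$f'(0)+f'(1)-2(f(1)-f(0))=\int_0^1(2t-1)\,dW(t)$$

has unconditional variance exactly $1/3$. The coefficient is therefore nonpositive. ∎

**LEMMA 2.** *Let $\lambda=\nu(z)/Q(z)$ and $\mu=\lambda-z$. Then $\mu>0$ and $\lambda\mu<1$. If $z\geqslant0$, then $\mu<1$. If $z<0$, then $\lambda\mu<8/9$.*

**Proof.** Given $Z>z$, the variable $Z$ has mean $\lambda$ and variance $1-\lambda\mu$. This proves the first assertion. For $z\geqslant0$ one has $\mu^2\leqslant\lambda\mu<1$.

For $z<0$ the conditional density is at most $\sqrt{2/\pi}$. Among densities with a given upper bound, the uniform density has the least variance. Hence $1-\lambda\mu\geqslant\pi/24>1/9$. ∎

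**THEOREM 1.** *Let the integrated Wiener process be observed exactly on a finite set $D$ with $|D|\geqslant2$, and let its slope be observed on a subset of $D$, possibly empty. Then in every gap $\varphi$ has exactly one stationary point. It is the maximum point of $\varphi$ in the gap, and $\varphi''<0$ there.*

**Proof.** Introduce

$$\alpha=\frac{w'}w=\frac1p-\frac1q,\qquad \beta=\frac{R'}R,\qquad \Omega=w\Big(\frac1w\Big)''=2\Big(\frac1{p^2}-\frac1{pq}+\frac1{q^2}\Big)>0 .$$

The function $R^2$ is concave, so its tangents are nonnegative at $0$ and $1$. Therefore

$$\frac{R''}R\leqslant-\beta^2,\qquad -\frac1{2q}\leqslant\beta\leqslant\frac1{2p}. \tag{4}$$

We claim that

$$(\alpha+\beta)^2\leqslant\tfrac98\,\Omega,\qquad (\alpha+\beta)^2-\beta^2\leqslant\Omega. \tag{5}$$

Both left sides are convex in $\beta$, so it suffices to check the two endpoints in (4). At $\beta=1/(2p)$ the left sides are

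$$\frac9{4p^2}-\frac3{pq}+\frac1{q^2}\qquad\text{and}\qquad\frac2{p^2}-\frac3{pq}+\frac1{q^2},$$

and (5) holds term by term. The other endpoint is obtained by exchanging $p$ and $q$.

Differentiation of (2) gives

$$\varphi'=\nu(z)s'-Q(z)g',\qquad \varphi''=\nu(z)s''-Q(z)g''+\nu(z)\frac{(g'-zs')^2}{s}. \tag{6}$$

Let $x_0$ be a stationary point. Fix $\lambda$ and $\mu$ at their values for $z=z(x_0)$, and put $u(x)=\lambda s(x)-g(x)$. At $x_0$ one has $u=\mu s$, $u'=0$, and

$$\frac{\varphi''}{Q(z)}=u''+\lambda\mu^2\frac{s'^2}{s}. \tag{7}$$

Since $u/w=\lambda R-g/w$, Lemma 1 and (4) give, at $x_0$,

$$u''=w\Big(\frac uw\Big)''-\Omega u\leqslant\lambda wR''-\Omega\mu s\leqslant-s(\lambda\beta^2+\mu\Omega).$$

Also $s'/s=\alpha+\beta$. Thus

$$\frac{\varphi''}{sQ(z)}\leqslant\lambda\mu^2(\alpha+\beta)^2-\lambda\beta^2-\mu\Omega .$$

If $z<0$, the first inequality in (5) bounds the right side by $\mu\Omega(\frac98\lambda\mu-1)$. If $z\geqslant0$, the second bounds it by $\lambda\beta^2(\mu^2-1)+\mu\Omega(\lambda\mu-1)$. In each case the bound is negative by Lemma 2.

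Every stationary point is therefore a strict local maximum, and so there is at most one. There is at least one, because $\varphi$ is positive in the gap and tends to zero at its ends. ∎

**COROLLARY.** *In the setting of Theorem 1, let $D$ consist of $k+1$ points of the search interval, including both its ends. Then $\varphi$ has exactly $k$ local maxima. Each can be located to within $2^{-n}$ of the length of its gap by $n$ halvings, using only the sign of $\nu(z)s'-Q(z)g'$.*

**Remark.** Formula (7) also recovers the theorem of [2]. For the Wiener model, with $r=1$ or $2$, the residual is $\delta_x-q\delta_0-p\delta_1$. Hence $g$ is linear and nonnegative, and $s=\sqrt w$ after scaling. The right side of (7) is then $\lambda(\mu^2(q-p)^2-1)/(4s^3)$, which is negative by Lemma 2.

## NECESSARY CONDITIONS FOR UNIMODALITY

We now return to an arbitrary model $(\rho,r)$.

**LEMMA 3.** *In a unimodal model, for all data and all $x_1<x_2<x_3$ in one gap,*

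$$z(x_2)\leqslant\max\{0,z(x_1),z(x_3)\}. \tag{8}$$

**Proof.** Multiply the data by $t>0$. Then $g$ is multiplied by $t$ and $s$ is unchanged. As $t\to\infty$, one has $t^{-2}\log\Psi(tg,s)\to-(z^+)^2/2$. It remains to apply (3). ∎

**LEMMA 4.** *In a unimodal model $\int\rho=\infty$. In particular, $r\geqslant1$.*

**Proof.** Suppose that $\int\rho=1$. The covariance $K(h)=\int\cos(h\xi)\rho\,d\xi$ is continuous, tends to zero at infinity, and satisfies $|K(h)|<1$ for $h\ne0$. Take $D=\{-3L,-L,L,3L\}$ with the values $y=(1,-1,-1,1)$, and let $L\to\infty$.

The conditional mean is [8]

$$m(x)=\tau(x)+k(x)^{\top}\Gamma^{-1}(y-\tau|_D).$$

Here $\Gamma$ is the covariance matrix on $D$, $k(x)=(K(x-d))_{d\in D}$, and $\tau$ is the generalized least-squares polynomial of degree less than $r$. The matrix $\Gamma$ tends to the identity, and $y$ is orthogonal to the linear functions on $D$. Hence $\tau\to0$ uniformly on $[-3L,3L]$. For fixed $h>0$ it follows that

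$$g(0)\to1,\qquad g(\pm(L-h))\to1-K(h).$$

Further, $s(0)\leqslant\|\delta_0-\frac12\delta_{-L}-\frac12\delta_L\|\leqslant2$. At the points $\pm(L-h)$ one has $s^2\geqslant1-k^\top\Gamma^{-1}k\to1-K(h)^2$. Therefore

$$\liminf z(0)\geqslant\frac12,\qquad \limsup z(\pm(L-h))\leqslant\sqrt{\frac{1-K(h)}{1+K(h)}} .$$

For small $h$ this contradicts (8). ∎

The next lemma holds in any model and will be used several times.

**LEMMA 5.** *Let $T_n\in L^2(\rho)$ be pointwise bounded, with $\|T_n\|\to\infty$. Let $E_n$ be $T_n$ minus its projection onto a fixed finite-dimensional subspace. Then $E_n/\|E_n\|\to0$ weakly. The hypotheses hold, in particular, if $T_n$ converges pointwise to a finite function that is not in $L^2(\rho)$.*

**Proof.** The functions $T_n/\|T_n\|$ have unit norm and tend to zero pointwise, hence also weakly. Their projections onto the subspace thus tend to zero in norm. The last assertion is Fatou's lemma. ∎

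## NONDIFFERENTIABLE MODELS

In this section the model is unimodal and $\int_{|\xi|>1}\xi^2\rho=\infty$. Put $r_0=1$ if $\int_{|\xi|<1}\xi^2\rho<\infty$, and $r_0=2$ otherwise. By Lemma 4, $r_0$ is the least order compatible with $\rho$, so that $r_0\leqslant r$.

**LEMMA 6.** *In the model $(\rho,r_0)$ one has $C_D(x,c)\leqslant0$ whenever $|D|\geqslant r_0$, the points $x,c$ are not in $D$, and $x<d<c$ for some $d\in D$.*

**Proof.** Consider first the given model $(\rho,r)$. Suppose that $x$ lies in a gap $(a,b)$ of $D$ and that $c\notin D\cup[a,b]$. Assign the value $0$ on $D$ and the value $1$ at $c$. By (1), for these data

$$z(x)=\frac{\theta(x)}{\|E_c^D\|\sqrt{1-\theta(x)^2}},\qquad \theta(x)=\frac{\langle E_x^D,E_c^D\rangle}{\|E_x^D\|\,\|E_c^D\|}.$$

Apply Lemma 5, as $h\downarrow0$, to

$$\frac{\delta_{a+h}-\delta_a}h-\frac{\delta_b-\delta_a}{b-a}$$

and to the space of admissible combinations on $D$. The pointwise limit of the transforms differs from $i\xi e^{ia\xi}$ by a bounded function, so it is not in $L^2(\rho)$. Hence $\theta(a+h)\to0$. In the same way $\theta(b-h)\to0$. Now (8) gives $z\leqslant0$ on $(a,b)$, that is, $C_D(x,c)\leqslant0$.

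Next let $D,x,c,d$ be as in the lemma, and put $D_t=D\cup\{t\}$ with $t\to-\infty$. The case just treated applies to $D_t$. Let $E_x^{D,r}$ denote the residual for the order $r$. It suffices to show that, for each fixed $x$,

$$E_x^{D_t,r}\to E_x^{D,r_0}\quad\text{in }L^2(\rho). \tag{9}$$

a) Let $r=r_0=2$, and take $d'\in D\setminus\{d\}$. The transform of

$$\frac{\delta_t-\delta_d}{t-d}-\frac{\delta_{d'}-\delta_d}{d'-d}$$

converges pointwise to a function whose modulus is asymptotic to $|\xi|$ at zero. This function is not in $L^2(\rho)$. By Lemma 5, $E_t^D/\|E_t^D\|\to0$ weakly, and (9) follows from (1).

b) Let $r=r_0=1$, and put

$$V(h)=\|\delta_h-\delta_0\|^2=2\int(1-\cos h\xi)\rho\,d\xi .$$

By the Riemann–Lebesgue lemma, $\liminf_{h\to\infty} V(h)\geqslant2\int_{|\xi|>\eta}\rho$ for every $\eta>0$. Together with Lemma 4 and dominated convergence, this gives

$$V(h)\to\infty,\qquad V(h)=o(h^2)\qquad(h\to\infty). \tag{10}$$

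Lemma 5 applies to $\delta_t-\delta_d$, and (9) again follows from (1).

c) Let $r=2$ and $r_0=1$. Subtracting a fixed multiple of $(\delta_t-\delta_d)/(t-d)$ from $E_x^{D,1}$ makes it admissible for the order $2$. By (10) the norm of this correction tends to zero. Thus $\limsup\|E_x^{D_t,2}\|\leqslant\|E_x^{D,1}\|$. By orthogonality and the convergence proved in b),

$$\|E_x^{D_t,2}-E_x^{D_t,1}\|^2=\|E_x^{D_t,2}\|^2-\|E_x^{D_t,1}\|^2\to0,$$

which proves (9). ∎

**LEMMA 7.** *Under the assumptions of this section, $\rho$ is a constant multiple of $\xi^{-2}$ almost everywhere.*

**Proof.** Suppose first that $r_0=2$, and put

$$G(t)=\int\big[t^2(1-\cos\xi)-(1-\cos t\xi)\big]\rho\,d\xi .$$

Then $G$ is even and $G(0)=G(1)=0$. For admissible combinations,

$$\Big\langle\sum c_i\delta_{x_i},\sum c'_j\delta_{x'_j}\Big\rangle=\sum c_ic'_jG(x_i-x'_j).$$

For integer $t=n$ the integrand is nonnegative. Fatou's lemma therefore gives $G(n)/n^2\to\infty$.

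Take $D=\{0,n\}$, $x=-1$ and $c=n+1$. The residuals are the errors of linear extrapolation, and Lemma 6 reads

$$G(n+2)-2\Big(1+\frac1n\Big)G(n+1)+\Big(1+\frac2n+\frac2{n^2}\Big)G(n)\leqslant0 .$$

In terms of $u_n=G(n)/n$ this is

$$u_{n+2}-u_{n+1}\leqslant\Big(1+\frac2{n(n+2)}\Big)(u_{n+1}-u_n).$$

The product of the factors converges, so the differences $u_{n+1}-u_n$ are bounded above. Hence $G(n)=O(n^2)$, a contradiction.

Thus $r_0=1$. Fix $h>0$ and put

$$V_n=V(nh),\qquad \varepsilon_n=V_{n+1}-V_n-V_1\qquad(n\geqslant1).$$

Let $I_1,I_2,I_3$ be the increments over $[-h,0]$, $[0,nh]$ and $[nh,(n+1)h]$. Then

$$\langle I_1,I_2\rangle=\langle I_2,I_3\rangle=\frac{\varepsilon_n}2,\qquad \langle I_1,I_3\rangle=\frac{\varepsilon_{n+1}-\varepsilon_n}2 .$$

Apply Lemma 6 with $x=-h$, first for $D=\{0\}$, $c=nh$, and then for $D=\{0,nh\}$, $c=(n+1)h$. One obtains

$$\varepsilon_n\geqslant0,\qquad \varepsilon_{n+1}\geqslant\varepsilon_n+\frac{\varepsilon_n^2}{2V_n}. \tag{11}$$

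Squaring gives $\varepsilon_{n+1}^2\geqslant\varepsilon_n^2(V_n+\varepsilon_n)/V_n$. For $Y_n=\varepsilon_n^2/V_n$ this means

$$Y_{n+1}\geqslant Y_n\Big(1-\frac{V_1}{V_{n+1}}\Big). \tag{12}$$

Suppose that some $\varepsilon_n$ is positive. In what follows $n$ is large and the $c_i$ are positive constants. By (11) the sequence $\varepsilon_n$ is nondecreasing, so $V_1/V_n\leqslant\gamma/n$ for some $\gamma<1$. Then (12) gives $Y_n\geqslant c_1n^{-\gamma}$. Hence $\varepsilon_n\geqslant c_2n^{(1-\gamma)/2}$, and consequently $\sum1/V_n<\infty$.

A second application of (12) now gives $Y_n\geqslant c_3$. Thus $V_{n+1}\geqslant V_n+\sqrt{c_3V_n}$, and so $V_n\geqslant c_4n^2$. This contradicts (10).

Therefore $V(nh)=nV(h)$ for all $n$ and $h$. By continuity $V(h)$ is proportional to $|h|$. Since $V$ determines $\rho$, the lemma is proved. ∎

## DIFFERENTIABLE MODELS

In this section the model is unimodal and $\int_{|\xi|>1}\xi^2\rho<\infty$.

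If $\int_{|\xi|>1}\xi^{2j}\rho<\infty$, admissible combinations may also contain evaluations of derivatives of order at most $j$. Residuals for such observations are defined as before. The map $x\mapsto E_x\in L^2(\rho)$ and the function $m$ are $j$ times continuously differentiable, and $m$ interpolates all the observations. The record $y_*$ is still the least observed value of $f$ itself.

**LEMMA 8.** *Let $j\in\{1,2\}$ and $\int_{|\xi|>1}\xi^{2j}\rho<\infty$. Then (3) and (8) remain true when $f,\ldots,f^{(j)}$ are prescribed arbitrarily at every point of $D$.*

**Proof.** Replace each $d\in D$ by the points $d,d+\eta,\ldots,d+j\eta$, with values taken from the prescribed Taylor polynomial at $d$. Use the divided differences of orders $0,\ldots,j$ in each cluster as a basis of the observations. Fix $r$ points of $D$. Make $\delta_x$ and the other basis elements admissible by subtracting combinations of the evaluations at these $r$ points.

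As $\eta\to0$, the transforms of the resulting combinations converge pointwise to those formed with derivatives. Uniformly in $\eta$, they are $O(|\xi|^r)$ for $|\xi|\leqslant1$ and $O(|\xi|^j)$ for $|\xi|\geqslant1$. They therefore converge in $L^2(\rho)$, and the limits are linearly independent.

It follows that the coefficients and the norm of $E_x$ converge. The divided differences of the data and the record converge as well. Hence $\varphi$ converges pointwise, and (3) passes to the limit. Inequality (8) follows as in Lemma 3. ∎

The next proof shows that unimodality forces a Markov property of the pair $(f,f')$. The connection between such properties and the polynomial form of $1/\rho$ is classical [10]. A direct argument for the present setting is included.

**LEMMA 9.** *Under the assumptions of this section, $\rho=(A\xi^2+B\xi^4)^{-1}$ almost everywhere, with $A\geqslant0$ and $B>0$.*

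**Proof.** a) Let all observed values be zero, and let the observed derivatives vary freely. Then $y_*=0$, and the restrictions of the functions $g$ to a gap $(a,b)$ form a linear space. By (8), none of its members takes the signs $-,+,-$ at three successive points. Its dimension is therefore at most two, since a space of larger dimension can interpolate arbitrary values at some three points.

If $\int_{|\xi|>1}\xi^4\rho<\infty$, the first and second derivatives at $a$ and $b$ can be prescribed, which gives dimension four. Hence

$$\int_{|\xi|>1}\xi^4\rho=\infty. \tag{13}$$

b) Let $E_x$ now denote the residual given the values and slopes at $a$ and $b$. Add the value and the slope at a point $c\notin[a,b]$. Let $g_a,g_b,g_c$ be the conditional means when the slope at the indicated point is $1$ and the other five observations are zero.

The functions $g_a,g_b$ are independent on $(a,b)$, so by a) the function $g_c$ is a combination of them there. Its slopes at $a$ and $b$ vanish. Hence $g_c=0$ on $(a,b)$.

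But $g_c(x)$ is the coefficient of $E'_c=dE_c/dc$ in the projection of $E_x$ onto the span of $E_c$ and $E'_c$. For $x\in(a,b)$ this projection is thus a multiple of $E_c$, and

$$\frac{d}{dc}\frac{\langle E_x,E_c\rangle}{\|E_c\|}=\frac1{\|E_c\|}\Big\langle E_x-\frac{\langle E_x,E_c\rangle}{\|E_c\|^2}E_c,\;E'_c\Big\rangle=0 .$$

Apply Lemma 5 to the functionals $f\mapsto(f(b+h)-f(b)-hf'(b))/h^2$. Their transforms tend to $-\xi^2e^{ib\xi}/2$, which is not in $L^2(\rho)$ by (13). So $\langle E_x,E_c\rangle/\|E_c\|\to0$ as $c\downarrow b$. The same holds as $c\uparrow a$. Consequently

$$\langle E_x,E_c\rangle=0\qquad\text{for }x\in(a,b),\ c\notin[a,b]. \tag{14}$$

c) Take $a=-h$, $b=h$ and $x=0$. The residual $E_0$ is invariant under reflection, and it annihilates constants because $r\geqslant1$. Its transform is thus a nonzero combination of $1-\cos h\xi$ and $\xi\sin h\xi$. It is therefore proportional to

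$$P_h(\xi)=A_h\frac{2(1-\cos h\xi)}{h^2}+B_h\frac{12\,(2-2\cos h\xi-h\xi\sin h\xi)}{h^4},\qquad A_h^2+B_h^2=1 .$$

One has $P_h=O(\xi^2+\xi^4)$ uniformly in $h$. Along a subsequence $h\to0$, the functions $P_h$ tend pointwise to a nonzero polynomial $P=A\xi^2+B\xi^4$.

Let $\chi$ be a smooth real function of compact support that is constant near $0$. Then $\chi''$ annihilates linear functions and vanishes near $0$. The element $\int\chi''(c)E_c\,dc$ differs from $-\xi^2\hat\chi$ by an admissible combination of the observations at $\pm h$. For small $h$, (14) shows that $E_0$ is orthogonal to $\xi^2\hat\chi$. By dominated convergence,

$$\int\xi^2P(\xi)\rho(\xi)\,\overline{\hat\chi(\xi)}\,d\xi=0 .$$

The function $\xi^2P\rho$ is locally integrable and defines a tempered distribution. Taking $\chi=0$ near $0$, we see that its Fourier transform is supported at the origin. It is thus a polynomial, and this polynomial is even. Taking $\chi=1$ near $0$, we see that its constant term is zero.

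Hence $\rho=N/P$ for a nonzero polynomial $N$. Convergence of $\int_{|\xi|>1}\xi^2\rho$ requires $\deg N\leqslant\deg P-4$. So $N$ is constant and $B\ne0$. After division by $N$, the signs of $A$ and $B$ follow from $\rho\geqslant0$. ∎

**LEMMA 10.** *In Lemma 9 one has $A=0$.*

**Proof.** Suppose that $A>0$. After a change of scales, $\rho=1/(\pi\xi^2(1+\xi^2))$. Let $r=1$ at first. Then $f'$ is stationary with covariance $e^{-|t|}$.

Observe the values and slopes at $0$ and $L$. For $0\leqslant x\leqslant L$, the covariances of $f(x)-f(0)$ with $f'(0)$, $f'(L)$ and $f(L)-f(0)$ are

$$k_0=1-e^{-x},\qquad k_1=e^{x-L}-e^{-L},\qquad 2x-k_0-k_1. \tag{15}$$

The conditional means on $[0,L]$ thus fill the span of $1,x,e^{-x},e^x$. In particular, linear functions are reproduced, so the residuals for $r=2$ are the same as for $r=1$.

Choose the data for which

$$m(x)=-\frac{\sqrt L}4\Big(1-e^{-x}-(1-e^{-L})\frac xL\Big).$$

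Both observed values are zero, so $g=m$. Fix $t\in(0,1)$ and let $L\to\infty$. Then $g(tL)/\sqrt L\to-(1-t)/4$.

The variance of $f(x)-f(0)$ is $2x+O(1)$, and the two slopes have unit variance and covariance $e^{-L}$. By (15), the increments divided by $\sqrt L$ become uncorrelated with the slopes, and $s(tL)^2/L\to2t(1-t)$. Therefore

$$\frac{\varphi(tL)}{\sqrt L}\to F(t)=\Psi\Big(-\frac{1-t}4,\sqrt{2t(1-t)}\Big).$$

Since $\Psi(-u,s)=u+\Psi(u,s)$, one has $F(t)=(1-t)/4+o(t)$ as $t\downarrow0$. On the other hand,

$$F(1/2)\geqslant\Psi(0,1/\sqrt2)=\frac1{2\sqrt\pi}>\frac14 .$$

Choose a small $t_2$ with $F(t_2)<1/4$, then $t_1<t_2$ with $F(t_1)>F(t_2)$, and put $t_3=1/2$. For large $L$ the points $t_iL$ violate (3), contrary to Lemma 8. ∎

## CLASSIFICATION OF THE UNIMODAL MODELS

**THEOREM 2.** *A model $(\rho,r)$ with $r\in\{0,1,2\}$ is unimodal if and only if, for some $c>0$, either $\rho=c\xi^{-2}$ or $\rho=c\xi^{-4}$ almost everywhere.*

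**Proof.** Sufficiency is the theorem of [2], reproved in the remark above, together with Theorem 1. Conversely, let the model be unimodal. If $\int_{|\xi|>1}\xi^2\rho=\infty$, Lemma 7 gives the first density. Otherwise Lemmas 9 and 10 give the second. ∎

**Remark.** The test points in Theorem 2 range over the whole line. This is equivalent to working on $[0,1]$ and allowing every value of a length-scale parameter. No classification is claimed for one fixed length scale on one fixed interval. Nor is it claimed that the data violating (3) arise in a typical run of the SSBM.

## EXAMPLES

Let the integrated Wiener process, normalized as in Lemma 1, take the values $y>0$, $0$, $0$ at the points $-1,0,1$. On $(0,1)$,

$$g=-\frac y4\,pq(1+q),\qquad s^2=\frac{p^2q^2\,(8-(1+q)^2)}{24}.$$

The conditional mean lies below the record throughout the gap, which cannot happen in the Wiener model. By Theorem 1 the mean improvement nevertheless has a single maximum in this gap for every $y$.

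The Markov property does not ensure unimodality. Take the centered Ornstein–Uhlenbeck process with covariance $e^{-|t|}$, and observe the value $-y<0$ at both $0$ and $L$. Then

$$z(x)=y\sqrt{\tanh\frac x2\,\tanh\frac{L-x}2\,\tanh\frac L2}.$$

This function is positive in the gap and vanishes at both ends. By the proof of Lemma 3, (3) fails for all large $y$, however short the gap is.

Lemma 4 also excludes all Matérn and Gaussian covariances, with any of the three trends. The power densities $|\xi|^{-\gamma}$, $1<\gamma<5$, include the fractional Brownian motions and their integrals, and among them only $\gamma=2$ and $\gamma=4$ give unimodal models. Finally, the sum of a Wiener process and an independent integrated Wiener process has density $c_1\xi^{-2}+c_2\xi^{-4}$ with $c_1,c_2>0$. This model is not unimodal, although each summand is.

## LITERATURE CITED

1. H. J. Kushner, "A versatile stochastic model of a function of unknown and time varying form," J. Math. Anal. Appl., 5, 150–167 (1962).
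2. A. G. Zhilinskas, "Single-step Bayesian search method for an extremum of functions of a single variable," Kibernetika, No. 1, 139–144 (1975).
3. M. Locatelli, "Bayesian algorithms for one-dimensional global optimization," J. Global Optim., 10, 57–76 (1997).
4. D. R. Jones, M. Schonlau, and W. J. Welch, "Efficient global optimization of expensive black-box functions," J. Global Optim., 13, 455–492 (1998).
5. A. M. Schweidtmann, D. Bongartz, D. Grothe, T. Kerkenhoff, X. Lin, J. Najman, and A. Mitsos, "Global optimization of Gaussian processes," arXiv:2005.10902 (2020).
6. M. Mahsereci and P. Hennig, "Probabilistic line searches for stochastic optimization," Advances in Neural Information Processing Systems, 28 (2015); arXiv:1502.02846.
7. G. Matheron, "The intrinsic random functions and their applications," Adv. Appl. Probab., 5, 439–468 (1973).
8. M. L. Stein, Interpolation of Spatial Data: Some Theory for Kriging, Springer, New York (1999).
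9. G. Wahba, Spline Models for Observational Data, SIAM, Philadelphia (1990).
10. L. D. Pitt, "A Markov property for Gaussian processes with a multidimensional parameter," Arch. Rational Mech. Anal., 43, 367–391 (1971).
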